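# On the memory needed for *on*-line *off*-policy evaluation when the behaviour policy is not known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy TDC comes in two versions: importance weighting needs a known behaviour policy, and sub-sampling needs a deterministic target policy. We determine, up to logarithmic factors, the least error of any on-line learner when neither is available, as a function of the trajectory length, the number of states and the memory. With a memory as small as that of TDC, the trajectory must be longer by a factor of the number of states. The lower bound comes from a general theorem on recursions with bounded memory, and a new form of sub-sampling attains it.

## 1 Introduction

We study the evaluation of a target policy $\pi$, with linearly approximated state values, from one trajectory generated by a behaviour policy $\pi_b$. Gradient temporal difference algorithms [7, 13, 14] do this on-line, with a memory that does not grow with the number $N$ of states. Karmakar, Maity and Bhatnagar [5] compare two ways of feeding the trajectory to TDC (temporal difference learning with gradient correction):

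1. sub-sampling (OFFTDC) keeps the transitions whose action agrees with $\pi$, and so requires $\pi$ to be deterministic;
2. importance weighting (ONTDC) weights the updates by $\pi/\pi_b$, and so allows $\pi$ to be randomized.

They count this as an advantage of the second method. The first has an advantage of its own, since it never uses $\pi_b$. We ask: *can an on-line algorithm have both advantages, and at what price?*

The answer depends on an integer $k$. When $\pi_b$ is unknown, $k$ is the number of actions over which $\pi$ randomizes. Partial knowledge of $\pi_b$ can lower it, and the settings of ONTDC and OFFTDC both have $k=1$. Suppose that the features represent the value function and that the behaviour chain explores the states evenly. For $k\ge2$, we show that the least mean squared error with $n$ steps and $m$ bits of memory is, up to logarithmic factors,

$$
\mathcal E_k=\min\Big\{1,\ \frac{N}{n\,\min(m,n,N)}\Big(1+\frac Nn\Big)^{k-2}\Big\}. \tag{1}
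$$

For $k=1$ it is $\mathcal E_1=1/n$. The expression (1) falls to $\epsilon^2$ at a trajectory length of order

$$
\frac1{\epsilon^2}+\frac{N^{1-1/k}}{\epsilon^{2/k}}+\frac{N}{(m\epsilon^2)^{1/(k-1)}}+\frac{N}{m\epsilon^2}. \tag{2}
$$

Since [5], the theory of TDC has acquired eligibility traces [16], finite-time bounds [6, 15] and stability without projection [8]. These works take the importance weights as given. Estimated behaviour policies have been used in batch TD learning [10].

The difficulty caused by unknown action probabilities goes back to Robins and Ritov [12]. The closest statistical result is that of Zeng et al. [17], who estimate a homogeneous effect of a binary treatment over $N$ strata with error $1/n+N/n^2$, without a memory constraint. The second term of (2) is the familiar threshold for seeing some state $k$ times (see [11]). Our contribution is the last two terms.

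Another related line of work trades samples against memory in data streams [1, 2]. The closest result there is the lower bound of Diakonikolas et al. [2] for uniformity testing. It concerns pairs of visits, and is sharp in the accuracy only for streams much shorter than $N$. Theorem 3.1 below handles every $k$, and leads to the sharp dependence on the accuracy for both short and long streams. We know of no earlier bound that does this.

Section 2 gives the model and the algorithm. Section 3 proves the general theorem and then the two bounds. Section 4 works out an example, and Section 5 lists open questions.

## 2 Background and description of sub-sampling with waiting

Consider a Markov decision process with state space $S$, $|S|=N$, a finite action set $\mathcal A$, a discount factor $\gamma\in(0,1)$ and features $\phi:S\to\mathbb R^d$. Let $(X_t,A_t,R_t)$, $0\le t<n$, be the trajectory under $\pi_b$. We write $P_b$ and $P^\pi$ for the two state transition matrices, $\nu$ for the stationary law of $P_b$, and $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$. Throughout, $n,N\ge2$ and $\Lambda=\log(nN)$.

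The learner knows $\pi$, $\phi$, $\gamma$ and, for each $s$, a convex set $\mathcal B_s$ of strictly positive action distributions containing $\pi_b(\cdot|s)$. Two actions $a,a'$ in the support of $\pi(\cdot|s)$ are *linked* if $q(a)/q(a')$ is constant over $q\in\mathcal B_s$. Let $G_1(s),\dots,G_{k(s)}(s)$ be the classes of linked actions, and put

$$k=\max_s k(s).$$

Thus $k=1$ if $\pi_b$ is known or $\pi$ is deterministic.

An *$m$-bit learner* reads the triples $(X_t,A_t,R_t)$ once, in order, and keeps $m$ bits between steps. Its updates and its final estimate may depend arbitrarily on the time, on the known objects and on a random seed. None of these is charged to the memory.

Our learner turns the trajectory into target transitions in three steps.

1. **Thinning.** Keep only the transitions $(s,a,R,s')$ that start at times $t_0,2t_0,\dots$.

2. **Marking.** If $a\in G_j(s)$, give the transition the mark $j$ with probability $\rho(s,a)/\max_{a'\in G_j(s)}\rho(s,a')$. This probability is known, because the actions in $G_j(s)$ are linked. If $k=1$, emit every marked transition and skip step 3.

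3. **Waiting.** Split $S$ into $H$ cells of sizes between $N/(2H)$ and $2N/H$. Divide time into epochs of $k$ phases, each phase containing an independent Poisson$(\ell)$ number of kept transitions. In each epoch, every cell acts as follows.
   - In phase 1, it stores the first transition with mark 1 that starts in the cell. Call its starting state $s$.
   - In phase $j\ge2$, it stores the first transition from this same $s$ with mark $\min(j,k(s))$.
   - If all $k$ were found, it draws $j\le k(s)$ with probability $\pi(G_j(s)|s)$ and emits the $j$-th. In any case it then clears its store.

For an even integer $p$, let $z(s)=\phi(s)^{\otimes(p-1)}$. Over the emitted transitions the learner accumulates

$$
\hat b=\sum z(s)R,\qquad \hat A=\sum z(s)\big(\phi(s)-\gamma\phi(s')\big)^T .
$$

It returns a minimizer $\hat\theta$ of $\|\hat b-\hat A\theta\|$ over $\|\theta\|\le B$. Stored rewards and summands are rounded to multiples of $1/n$. The parameters are chosen in Section 3.2. For $p=2$, the equation $\hat A\theta=\hat b$ is the empirical TD(0) fixed point equation.

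## 3 Optimality of sub-sampling with waiting

We first bound the ability of a small memory to separate two hypotheses that agree on any $k-1$ visits to a state. We then cast off-policy evaluation into this framework. Information is measured in nats.

### 3.1 Recursions with bounded memory

Let $n\le N/2$ and consider

$$
M_{t+1}=f_t(M_t,X_0,\dots,X_t,O_t),\qquad M_t\in\{0,1\}^m,\quad 0\le t<n, \tag{3}
$$

with arbitrary maps $f_t$. There are two hypotheses $P$ and $Q$, about which we assume the following.

**(A1)** The entries of $X=(X_0,\dots,X_{n-1})$ are independent and uniform on $S$.

**(A2)** Each state has a finite-valued record $Y_s=(\xi_s,D_s)$, where $D_s=(o_{s,1},\dots,o_{s,n})$. The records are independent of each other and of $X$. If time $t$ is the $i$-th visit to $s$, then $O_t=o_{s,i}$.

**(A3)** The record $Y_s$ has law $P_s$ under $P$ and $Q_s$ under $Q$. For a product law $U=u_0\otimes u^{\otimes n}$ and some $\eta\le1/100$, we have pointwise
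$$Q_s\ge U/2,\qquad |P_s-Q_s|\le\eta\,U .$$

**(A4)** The law of $\xi_s$ is the same under $P_s$ and $Q_s$. So is the joint law of any set of at most $k-1$ entries of $D_s$, where $k\ge2$.

Write $\mathrm{KL}(Z)$ for the divergence of the law of $Z$ under $P$ from its law under $Q$, and put $\xi=(\xi_s)_{s\in S}$.

**Theorem 3.1.** *Assume (A1)–(A4).*

*(a) If $M_0$ is constant, then* $\mathrm{KL}(X,M_n)\le 400\,\eta^2m\,(n/N)^{k-1}$.

*(b) If $M_0$ is a function of $\xi$ and of independent noise, the same under both hypotheses, then* $\mathrm{KL}(\xi,M_0,M_n)\le1000\,\eta^2m$.

Part (a) will cover short trajectories. Part (b) can be chained over consecutive windows, and will cover long ones.

Charging each observation a $1/N$ share of the memory is the idea of [2]. The look-ahead in Step 2 below extends it to general $k$. Step 1 and the coordinate decomposition in Step 3 adapt arguments of Hadar et al. [4] for two-party correlation estimation. We need the following strong data processing inequality.

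**Lemma 3.2.** *Let the law of $(\mathsf A,\mathsf B)$ be proportional to $f(a)g(b)\varrho(a,b)$, where $|\varrho-1|\le2\eta$ and $\eta\le1/100$. Let $\mathsf C-\mathsf A-\mathsf B$ be a Markov chain. Then, with $\sigma=200\eta^2$,*

$$
I(\mathsf C;\mathsf B)\le\sigma I(\mathsf C;\mathsf A),\qquad I(\mathsf C;\mathsf B)\le2\sigma I(\mathsf C;\mathsf A\mid \mathsf B).
$$

*Proof.* Normalize $f$ and $g$ to be probability vectors. The numerator and the denominator of $\Pr(b|a)/\Pr(b)$ are then each a product of two averages of $\varrho$. Hence the ratio is within $9\eta$ of 1, and

$$
\Big|\frac{\Pr(b|c)}{\Pr(b)}-1\Big|
=\Big|\sum_a\big(\Pr(a|c)-\Pr(a)\big)\Big(\frac{\Pr(b|a)}{\Pr(b)}-1\Big)\Big|
\le9\eta\sum_a|\Pr(a|c)-\Pr(a)| .
$$

Bound the divergence by the $\chi^2$ distance, apply Pinsker's inequality, and average over $c$. This gives the first inequality. The second follows because $I(\mathsf C;\mathsf A)=I(\mathsf C;\mathsf B)+I(\mathsf C;\mathsf A|\mathsf B)$ and $\sigma\le1/2$. ∎

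We shall also use a consequence of the chain rule: if $\mathsf A$ and $\mathsf B$ are independent given $\mathsf W$, then

$$
I(\mathsf A;\mathsf C\mid\mathsf W)\le I(\mathsf A;\mathsf C\mid\mathsf W,\mathsf B). \tag{4}
$$

*Proof of Theorem 3.1.*

**Step 1: reduction to $Q_s=U$.** Put $P'_s=U+2(P_s-Q_s)$. By (A3), both $P'_s$ and $2Q_s-U$ are probability laws, and

$$
P_s=\tfrac12P'_s+\tfrac12(2Q_s-U),\qquad Q_s=\tfrac12U+\tfrac12(2Q_s-U).
$$

Condition on the set of states that use the second component, and on their records. These have the same law under both hypotheses. The fixed records can be built into the rule for $M_0$ and into the maps $f_t$, since $f_t$ sees $X_0,\dots,X_t$ and so knows which entry to substitute.

By joint convexity and data processing, it suffices to treat $P'_s$ against $U$. From now on, $Q_s=U$ and $P_s$ has density within $2\eta$ of 1 with respect to $U$. Under $P_s$, the variable $\xi_s$ has law $u_0$, and any $k-1$ entries of $D_s$ are independent with law $u$.

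Below, divergences and mutual informations are computed for a fixed value of $X$, the latter under $P$. We average over $X$ at the end of each argument.

**Step 2: proof of (a).** We let the observer see some of the future. Let $F_t$ list, for every state, the observations at its first $k-2$ visits in $[t,n)$, or at all these visits if there are fewer. Put $\Psi_t=\mathrm{KL}(M_t,F_t)$. Then $\Psi_0=0$ and $\Psi_n=\mathrm{KL}(M_n)$.

Write $s=X_t$, and let $E_t$ be the event that $s$ is visited at least $k-1$ times in $[t,n)$. If $E_t$ fails, then $(M_{t+1},F_{t+1})$ is a function of $(M_t,F_t)$, so $\Psi_{t+1}\le\Psi_t$.

Suppose that $E_t$ holds. Let $\mathbf o$ be the observations at the first $k-1$ of these visits, and $o'$ the last entry of $\mathbf o$. Let $T$ be the set of states other than $s$ that are visited in $[t,n)$. Now $(M_{t+1},F_{t+1})$ is a function of $(M_t,F_t,o')$. Under $Q$, the entry $o'$ is independent of $(M_t,F_t)$, and it has law $u$ under both hypotheses. Therefore

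$$
\Psi_{t+1}-\Psi_t\le I(o';M_t,F_t)\le I(\mathbf o;M_t,Y_T).
$$

The second inequality holds because the entries of $\mathbf o$ are independent, and $F_t$ is determined by $Y_T$ and the other entries of $\mathbf o$.

The pair $(M_t,Y_T)$ depends on $\mathbf o$ only through the observations made at $s$ before time $t$. Lemma 3.2 and the independence of the records give

$$
\Psi_{t+1}-\Psi_t\le\sigma\,\mathbf 1_{E_t}\,I(Y_s;M_t\mid Y_T). \tag{5}
$$

Fix $X_0,\dots,X_{t-1}$. Let $\iota(j)$ be the average of $I(Y_s;M_t|Y_T)$ over all pairs $(s,T)$ with $|T|=j$ and $s\notin T$. By (4), $\iota$ is nondecreasing. The chain rule along a random ordering of $S$ gives $\sum_{j<N}\iota(j)=I(Y;M_t)\le m$. Hence

$$\iota(j)\le \frac m{N-j}\le\frac{2m}N\qquad(j\le n).$$

Now average over $X_t,\dots,X_{n-1}$. Given $E_t$ and $|T|$, the pair $(s,T)$ is uniform by symmetry. Also $\Pr(E_t)\le(n/N)^{k-2}$. So (5) has mean at most $2\sigma(m/N)(n/N)^{k-2}$. Summing over $t$ proves (a).

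**Step 3: proof of (b).** Put $Z=(M_0,M_n)$. The pair $(\xi,M_0)$ has the same law under both hypotheses. Under $Q$, the variables $\xi$ and $M_n$ are independent given $M_0$. Hence

$$
\mathrm{KL}(\xi,Z)=\mathrm{KL}(Z)+I(\xi;M_n\mid M_0). \tag{6}
$$

For the first term, the chain rule and Lemma 3.2 give

$$
\mathrm{KL}(M_0,M_{t+1})-\mathrm{KL}(M_0,M_t)\le I(O_t;M_0,M_t)\le\sigma I(Y_{X_t};M_0,M_t).
$$

Here $\mathsf A$ consists of $\xi_{X_t}$ and the earlier observations at $X_t$. As the records are independent, the average of the right side over $X_t$ is at most $2\sigma m/N$. Thus $\mathrm{KL}(Z)$ has mean at most $\sigma m$.

For the second term, order $S$ and put $D=(D_s)_s$ and $W_s=(\xi_{<s},D_{>s})$. The chain rule and (4) give

$$
\begin{aligned}
I(\xi;Z)&\le\textstyle\sum_sI(\xi_s;Z\mid W_s),\\
\textstyle\sum_sI(\xi_s;M_0\mid W_s,D_s)&\le I(\xi;M_0\mid D)\le I(\xi;M_0)\le m,\\
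\textstyle\sum_sI(D_s;Z\mid W_s,\xi_s)&\le I(D;Z\mid\xi)\le m .
\end{aligned} \tag{7}
$$

The last two lines use the Markov chain $M_0-\xi-D$.

Given $W_s$, the blocks $D_{<s}$, $(\xi_s,D_s)$ and $\xi_{>s}$ are independent. This has two consequences.

- Given $W_s$, the chain $M_0-\xi_s-D_s$ is Markov.
- Given $(W_s,M_0)$, the chain $M_n-D_s-\xi_s$ is Markov. Indeed, $M_n$ is then a function of $(D_{<s},D_s)$, and $D_{<s}$ remains independent of $(\xi_s,D_s)$.

Conditioning on $M_0$ multiplies the law of $(\xi_s,D_s)$ by a function of $\xi_s$ alone, so Lemma 3.2 applies to both chains. With (7) we obtain

$$
\begin{aligned}
I(\xi;M_n\mid M_0)&=I(\xi;Z)-I(\xi;M_0)\\
&\le\textstyle\sum_s\big[I(\xi_s;Z\mid W_s)-I(\xi_s;M_0\mid W_s,D_s)\big]\\
&=\textstyle\sum_s\big[I(D_s;M_0\mid W_s)+I(\xi_s;M_n\mid W_s,M_0)\big]\\
&\le2\sigma\textstyle\sum_s\big[I(\xi_s;M_0\mid W_s,D_s)+I(D_s;M_n\mid W_s,M_0,\xi_s)\big]\\
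&\le4\sigma m .
\end{aligned}
$$

So (6) has mean at most $5\sigma m$. Forgetting $X$ does not increase the divergence, and (b) follows. ∎

### 3.2 Matching bounds for off-policy evaluation

**Theorem 3.3.** *Suppose that*

*(i) $\|\phi(s)\|\le1$ for all $s$, and $N^{-1}\sum_s\phi(s)\phi(s)^T\succeq\kappa I$ with $\kappa>0$;*

*(ii) $|R_t|\le1$, and the value function of $\pi$ is $V^\pi={\theta^*}^T\phi$ for some $\theta^*$;*

*(iii) every $q\in\mathcal B_s$ gives every action probability at least $1/L$;*

*(iv) $1/c_\nu\le N\nu(s)\le c_\nu$ and $\|P_b^\tau(s,\cdot)-\nu\|_{TV}\le1/4$ for all $s$.*

*Then the following hold.*

*(a) There are $C_0,C$, depending only on $(d,\gamma,\kappa,L,c_\nu,\tau)$, such that for $m\ge C_0\Lambda$ the algorithm of Section 2 can be run as an $m$-bit learner with*
$$E\|\hat\theta-\theta^*\|^2\le C\Lambda^{k}\,\mathcal E_k .$$

*(b) Let $\pi(\cdot|s)=\pi$ and $\mathcal B_s=\mathcal B$ not depend on $s$. There is $c>0$, depending only on $(\pi,\mathcal B)$, with the following property. For every $\phi$ satisfying (i) and every $m$-bit learner, some problem satisfying (ii)–(iv) with $c_\nu=\tau=1$ has*
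$$E\|\hat\theta-\theta^*\|^2\ge c\,\Lambda^{-2k}\,\mathcal E_k .$$

*Proof of (a).* Implied constants depend only on the listed parameters. Take $B=1/((1-\gamma)\sqrt\kappa)$, which bounds $\|\theta^*\|$ by (i) and (ii). Take $t_0=1+\tau\lceil2\log_2n\rceil$, so that $n'=\lfloor(n-2)/t_0\rfloor$ transitions are kept.

The squared error never exceeds $4B^2$, and $\mathcal E_k\ge1/n$. If $n'<2k$, we may therefore return $\hat\theta=0$. Otherwise $n'\gtrsim n/\Lambda$, and we put

$$
\ell=\min\Big(N,\frac{n'}{2k}\Big),\qquad H=\Big\lfloor\min\Big(\frac m{C_0\Lambda},\ell\Big)\Big\rfloor .
$$

We run $\lfloor n'/(2k\ell)\rfloor$ epochs. The cells, the sums and one incomplete transition take $O(H\Lambda)$ bits, which is at most $m$ for large $C_0$.

By (iv), the kept transitions can be coupled with independent stationary ones, except with probability $1/n$. By Chebyshev's inequality, the Poisson phases need more than $n'$ transitions with probability at most $2/n'$. These events add $O(\Lambda/n)$ to the error. We may thus assume an unlimited supply of independent stationary transitions.

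*The emitted transitions.* A visit to $s$ receives the mark $j$ with a probability $p_j(s)\in[1/L,1]$. Given this mark, the action has law $\pi(\cdot|s)$ conditioned on $G_j(s)$.

Let $k\ge2$. By Poisson splitting, different cells and epochs are independent, and an emitted transition, given its starting state, follows the target policy exactly. The probability that a transition from $s$ is emitted in a given epoch is

$$
\lambda(s)=(1-e^{-\ell w})\,\frac{\nu(s)p_1(s)}{w}\prod_{j=2}^k\Big(1-e^{-\ell\nu(s)p_{\min(j,k(s))}(s)}\Big).
$$

Here $w\asymp1/H$ is the sum of $\nu p_1$ over the cell of $s$. Since $H\le\ell\le N$, we have $\lambda(s)\asymp(H/N)(\ell/N)^{k-1}$. Hence $\mu=\lambda/\sum_s\lambda(s)$ satisfies $\mu(s)\asymp1/N$. The expected number $K$ of emitted transitions satisfies

$$
K\asymp\frac{n'H}{N}\Big(\frac\ell N\Big)^{k-2},\qquad\text{so that}\qquad \min(1,1/K)\lesssim\Lambda^k\mathcal E_k .
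$$

For $k=1$ the last inequality also holds, with $\mu\propto\nu p_1$ and $K\asymp n'$.

*Identification of $\theta^*$.* Before rounding, $(\hat b,\hat A)$ has mean $K(b,A)$, where

$$A=\sum_s\mu(s)z(s)\big(\phi(s)-\gamma P^\pi\phi(s)\big)^T .$$

The Bellman equation gives $b=A\theta^*$. To bound $A$ from below we use weighted $L^p$ norms, in the spirit of [9].

By (iii), $\nu P^\pi\le L\nu$. Hence $\mu P^\pi\le C_1\mu$ for a constant $C_1$, and Jensen's inequality gives $\|P^\pi f\|_{p,\mu}\le C_1^{1/p}\|f\|_{p,\mu}$. Choose an even $p$ with $\gamma C_1^{1/p}\le(1+\gamma)/2$. For a unit vector $x$ and $f=x^T\phi$, Hölder's inequality yields

$$
\|Ax\|\ge\langle x^{\otimes(p-1)},Ax\rangle=\sum_s\mu f^{p-1}(f-\gamma P^\pi f)\ge\frac{1-\gamma}2\|f\|_{p,\mu}^p\gtrsim\kappa^{p/2}.
$$

*The error.* Let $\Xi$ be the Frobenius norm of $(\hat b,\hat A)-K(b,A)$. The summands are independent and bounded, and rounding changes their sum by $O(1)$. So $E\,\Xi^2\lesssim K+1$. Comparing $\hat\theta$ with $\theta^*$ in the minimization gives

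$$K\|A(\hat\theta-\theta^*)\|\le2\sqrt{1+B^2}\;\Xi .$$

Together with the bound $4B^2$, this shows that $E\|\hat\theta-\theta^*\|^2\lesssim\min(1,1/K)$. ∎

*Proof of (b).* Implied constants now depend only on $(\pi,\mathcal B)$. We bound the average error under a prior, so we may fix the learner's seed.

In all our problems the states are independent and uniform, whatever the actions. Rewards are $\pm1$, with means $r(s,a)$. Let $\bar\phi$ be the average feature vector. The Bellman equation shows that $V^\pi=\theta^T\phi$ exactly when

$$
\sum_a\pi(a)r(s,a)=\Delta_s:=\theta^T\big(\phi(s)-\gamma\bar\phi\big)\qquad\text{for all }s. \tag{8}
$$

Under $Q$ we take $\theta=0$. Under $P$ we take a fixed $\theta$ of norm $\epsilon$, so that $|\Delta_s|\le2\epsilon$. If the two laws of $\hat\theta$ are within $1/2$ in total variation, then Le Cam's two-point argument gives an error of at least $\epsilon^2/16$.

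First take a fixed $\pi_b\in\mathcal B$ and $r(s,a)=\Delta_s$. The whole trajectory then has divergence at most $4n\epsilon^2$. This gives the lower bound $c/n$ and settles $k=1$. Let $k\ge2$ from now on.

**Step 1: a segment of behaviour policies.** Pick actions $a_1,\dots,a_k$, one from each class, and fix $q^0\in\mathcal B$. For $i\ne j$, the condition $q(a_i)/q(a_j)=q^0(a_i)/q^0(a_j)$ defines a hyperplane that does not contain $\mathcal B$. Since $\mathcal B$ is convex, some $q^1\in\mathcal B$ avoids all these hyperplanes. The segment from $q^0$ to $q^1$ has the form

$$q^x(a)=q^0(a)(1+\beta_ax),\qquad 0\le x\le1,$$

and the slopes $\beta_j:=\beta_{a_j}$ are distinct.

Let $J=\lceil\log_2(nN)\rceil+3$ and $h=c_1/J$, for a small constant $c_1$. We claim that there are numbers $c_j(i)=O(h^{1-k})$, for $1\le j\le k$ and $0\le i<k$, such that

$$
\sum_jc_j(i)=1,\qquad \sum_ic_j(i)\,(1+\beta_jih)\,g(ih)=0\quad\text{for all polynomials } g \text{ of degree}\le k-2. \tag{9}
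$$

Put $\omega_i=(-1)^i\binom{k-1}i$ and $c_j(i)=g_j\omega_i/(1+\beta_jih)$, with constants $g_j$ to be chosen. The second identity is a finite difference of order $k-1$, so it holds for any $g_j$. The first asks that the polynomial

$$\sum_jg_j\prod_{l\ne j}(1+\beta_lx)$$

take the value $\omega_i^{-1}\prod_l(1+\beta_lih)$ at each $x=ih$. The polynomial of degree at most $k-1$ with these values has coefficients $O(h^{1-k})$. Since the $\beta_j$ are distinct, the $k$ products above form a basis of such polynomials, and this basis does not depend on $h$. The claim follows.

Let $u$ be the law of a pair $(a,R)$ with $a\sim q^0$ and an independent fair sign $R$. At a state with behaviour $q^x$ and mean rewards $r$, one observation has density $(1+\beta_ax)(1+Rr(a))$ with respect to $u$. We shall always have $x=O(h)$ and $r(a)=O(h)$. For small $c_1$, this implies:

($\ast$) The density of up to $J$ observations lies in $[1/2,2]$. It changes by $O(J\delta)$ when each $r(a)$ changes by at most $\delta$.

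Cut the trajectory into windows of length $\lfloor N/2\rfloor$, the last possibly shorter. (Windows are also used in [3] for a related model.) Within a window, replace every observation after the $J$-th at a state by an independent draw from $u$. A replacement occurs with probability at most $nN2^{-J-1}\le1/16$. By Pinsker's inequality, it suffices to make the divergence at most $1/8$ for this modified process.

**Step 2: short trajectories, $n\le N/2$.** For small $\Delta$ we construct a prior $\Pi_\Delta$ on pairs $(x,r)$ with $\sum_a\pi(a)r(a)=\Delta$, under which $k-1$ observations reveal nothing about $\Delta$.

Let $\mathcal V=\{y\in\mathbb R^{\mathcal A}:\sum_a\pi(a)y(a)=0\}$. Fix a finite set $\mathcal Y\subset\mathcal V$ on which interpolation by polynomials on $\mathcal V$ of degree at most $k-1$ is uniquely solvable. Let $\mathcal L_y$, $y\in\mathcal Y$, be its Lagrange polynomials, and put $\alpha_y(v)=\sum_{y'\in\mathcal Y}\mathcal L_y(y'+v)$ for $v\in\mathcal V$. Then $\alpha_y(0)=1$, and

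$$
\sum_{y\in\mathcal Y}\alpha_y(v)f(y)=\sum_{y\in\mathcal Y}f(y+v)\qquad\text{whenever }\deg f\le k-1. \tag{10}
$$

Let $v_j=e_{a_j}/\pi(a_j)-\mathbf 1\in\mathcal V$, where $e_a$ is a coordinate vector. The prior $\Pi_\Delta$ gives the point $(x,r)=(ih,\ hy+\Delta\mathbf 1)$ the mass

$$
\frac1{k|\mathcal Y|}\sum_jc_j(i)\,\alpha_y(\Delta v_j/h)=\frac{1+O(|\Delta|h^{-k})}{k|\mathcal Y|}. \tag{11}
$$

The masses sum to 1 by (9) and (10). They are positive if $|\Delta|\le c_2h^k$, for a small constant $c_2$.

Consider at most $k-1$ observations $(b_l,R_l)$ at one state. By (10), their probability under $\Pi_\Delta$ is

$$
\frac1{k|\mathcal Y|}\sum_j\Big[\sum_ic_j(i)\prod_lq^{ih}(b_l)\Big]\Big[\sum_y\prod_l\frac{1+R_l\big(hy(b_l)+\Delta\mathbf 1\{b_l=a_j\}/\pi(a_j)\big)}2\Big].
$$

If $a_j$ occurs among the $b_l$, the first bracket vanishes by (9). If it does not, the second bracket does not involve $\Delta$. So this probability is independent of $\Delta$.

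Now draw the parameters of each state $s$ independently, from $\Pi_{\Delta_s}$ under $P$ and from $\Pi_0$ under $Q$. Every resulting problem satisfies (8). The modified process fits Section 3.1 with constant $\xi_s$:

- (A1) and (A2) hold by construction.
- (A3) holds with $\eta=O(\epsilon J^k)$, by ($\ast$) and (11), provided $\epsilon J^k$ is small.
- (A4) was just verified.

The estimate is a function of $(X,M_n)$. We may replace $m$ by $\min(m,O(n))$, since $O(n)$ bits store all actions and rewards, and $X$ is given. Theorem 3.1(a) bounds the divergence by

$$O\big(\epsilon^2J^{2k}\min(m,n)(n/N)^{k-1}\big).$$

For $\epsilon^2=c\Lambda^{-2k}\mathcal E_k$ with $c$ small, this is at most $1/8$, and the smallness conditions above hold.

**Step 3: long trajectories, $n>N/2$.** Here $\mathcal E_k\lesssim\min(1,N/(nm))+1/n$, and the term $1/n$ has been dealt with.

Apply (9) to the two actions $a_1,a_2$ alone, which gives weights $c_j(i)=O(1/h)$ for $i\in\{0,1\}$. Draw independent fair bits $\xi_s$. Give the state $s$ the behaviour $q^{\xi_sh}$ and the mean rewards

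$$
r(s,a_j)=\Delta_s\,c_j(\xi_s)/\pi(a_j)\quad(j=1,2),\qquad r(s,a)=0\ \text{ otherwise}.
$$

The first identity in (9) gives (8). The second shows that the law of a single observation at $s$ does not depend on $\Delta_s$. By ($\ast$), each window of the modified process satisfies (A1)–(A4) with $k=2$ and $\eta=O(\epsilon J^2)$, provided $\epsilon J^2$ is small.

Let $M^{(i)}$ be the memory after window $i$. Under either hypothesis, $\xi$ determines the problem, so $(M^{(i)})_i$ is a Markov chain given $\xi$. The chain rule gives

$$
\mathrm{KL}(\xi,M^{(0)},M^{(1)},\dots)=\sum_iE_P\,\mathrm{KL}\Big(P_{M^{(i)}\mid\xi,M^{(i-1)}}\,\Big\|\,Q_{M^{(i)}\mid\xi,M^{(i-1)}}\Big).
$$

The $i$-th term is the divergence in Theorem 3.1(b), when the initial memory is drawn from $P_{M^{(i-1)}|\xi}$ under both hypotheses. There are at most $5n/N$ windows, so the sum is $O(\epsilon^2J^4mn/N)$. We may therefore take $\epsilon^2=c\Lambda^{-4}\min(1,N/(nm))$. Since $k\ge2$, this completes the proof. ∎

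**Remark 1.** The problems in part (b) have a known transition kernel, bounded importance weights and a nonsingular TD(0) matrix. Their TD(0) solution is $\theta^*$. So the lower bound also applies to any learner that aims at the limit of ONTDC without assuming (ii).

**Remark 2.** Approximate knowledge of $\pi_b$ changes only the constant $c$. If $\mathcal B$ is a ball in the simplex, however small, then $k$ is the size of the support of $\pi$.

**Remark 3.** Methods that learn action values need no importance weights, but they need features that represent $Q^\pi$. In the problems above $V^\pi$ has $d$ parameters, whereas $Q^\pi$ has an independent hidden parameter at every state.

**Remark 4.** The bounds match in $(n,m,N)$, up to powers of $\Lambda$, with the other parameters fixed. The constants in part (a) are not optimized, and can be exponential in $1/(1-\gamma)$.

## 4 An illustration

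We give an exact example rather than simulations. Take two actions, a uniform target policy, uniform transitions and the constant feature $\phi=1$. At each state a fair coin picks a frequent action, which $\pi_b$ takes with probability $3/4$. Rewards are $\pm1$. Consider two problems.

1. All mean rewards are $0$, so $\theta^*=0$.
2. The frequent action has mean reward $-1/3$ and the rare one has mean reward $1$, so $\theta^*=1/(3(1-\gamma))$.

ONTDC sees the difference at once, because $E[\rho R]$ is $0$ in the first problem and $1/3$ in the second. A learner without $\rho$ sees, on a first visit to a state, a uniform action and a fair reward in both problems, since $\frac34\cdot(-\frac13)+\frac14\cdot1=0$. It can separate them only by combining two visits to one state. If it watches $H$ states, a useful visit comes about once every $N/H$ steps. Theorem 3.3 shows that, in the worst case, no other use of the memory does better by more than logarithmic factors.

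The table gives the trajectory length (2), with logarithmic factors omitted, when $\epsilon$ is an inverse power of $\log N$.

| | $m$ polylogarithmic | $m=N^{1/2}$ | unlimited memory |
|---|---|---|---|
| $k=1$ (ONTDC, OFFTDC) | $1$ | $1$ | $1$ |
| $k=2$ | $N$ | $N^{1/2}$ | $N^{1/2}$ |
| $k=3$ | $N$ | $N^{3/4}$ | $N^{2/3}$ |
| $k=4$ | $N$ | $N^{5/6}$ | $N^{3/4}$ |

## 5 Conclusion

Importance weighting and sub-sampling avoid a dependence on the number of states for the same reason: in both settings the importance weights are known up to a factor depending on the state. When this fails, we have found the trade-off between memory, trajectory length and accuracy, up to logarithmic factors. With the memory of TDC, accuracy $\epsilon$ costs about $N/\epsilon^2$ steps instead of $1/\epsilon^2$.

It remains to close the logarithmic gap, to find the trade-off when $\nu$ is far from uniform, and to treat non-convex knowledge of $\pi_b$, such as an $\varepsilon$-greedy policy whose greedy action is unknown.

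## References

[1] M. Crouch, A. McGregor, G. Valiant, D. Woodruff. Stochastic streams: sample complexity vs. space complexity. ESA, 2016.

[2] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. COLT, 2019.

[3] I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. SODA, 2024.

[4] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[5] P. Karmakar, R. Maity, S. Bhatnagar. On a convergent off-policy temporal difference learning algorithm in on-line learning environment. arXiv:1605.06076.

[6] G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.

[7] H. R. Maei. *Gradient Temporal-Difference Learning Algorithms.* PhD thesis, University of Alberta, 2011.

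[8] V. Mahadevan, C. Chen, S. D. Liu, S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

[9] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.*, 2007.

[10] B. Pavse, I. Durugkar, J. Hanna, P. Stone. Reducing sampling error in batch temporal difference learning. arXiv:2008.06738.

[11] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

[12] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

[13] R. Sutton, Cs. Szepesvári, H. Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. NIPS, 2008.

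[14] R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, Cs. Szepesvári, E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.

[15] T. Xu, S. Zou, Y. Liang. Two time-scale off-policy TD learning: non-asymptotic analysis over Markovian samples. arXiv:1909.11907.

[16] H. Yu. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.

[17] Z. Zeng, S. Balakrishnan, Y. Han, E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
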